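# Horizon-Free Robustness against Strong Data Corruption: Easy On-Policy, Hard Offline

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider reinforcement learning when an adaptive adversary can rewrite the rewards and transitions of an $\epsilon$-fraction of the episodes, the model of Zhang, Chen, Zhu and Sun (2021). We ask how large $\epsilon$ can be when the horizon $H$ is long. Under the usual coverage assumption, $\epsilon=O(1/H)$ already defeats every algorithm. We introduce the *hitting coverage* $C$, which compares the probabilities of ever visiting a set of state-action pairs. For tabular MDPs, we give a polynomial-time algorithm with optimality gap $\tilde O(HC\epsilon)$. The hidden factor is a power of $\log(1/\epsilon)$, independent of the horizon and of the numbers of states and actions, and the bound is optimal up to this factor. The algorithm knows neither $\epsilon$ nor $C$. It collects on-policy data, and we prove that such data are needed for purely computational reasons. Offline episodes carry enough information for the same guarantee, but no polynomial-time offline learner attains it unless NP has quasi-polynomial randomized algorithms.

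## 1 Introduction

An attacker who controls one conversation with a chatbot controls every step of that conversation. The natural unit of corruption in reinforcement learning (RL) is therefore the episode. Zhang et al. (2021) formalized this threat. They showed that policy gradient, given an exploratory reset distribution, tolerates a fraction $\epsilon$ of corrupted episodes that does not shrink with the dimension.

That fraction does shrink with the horizon. With $H=1/(1-\gamma)$, their tabular bound is $\tilde O(\sqrt{H^5A\kappa\epsilon})$, where $A$ is the number of actions and $\kappa$ is a relative condition number. It is informative only for $\epsilon\lesssim H^{-3}$. Their lower bound is $\Omega(H\epsilon)$, their experiments use $\epsilon=0.01$ with $H=200$, and they ask what the best possible guarantee is. Three issues stand in the way of a guarantee that survives long horizons.

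1. **Steps vs. episodes.** Standard coverage conditions compare expected numbers of visits. The adversary pays once per episode, however many visits it rewrites.
2. **Coupled uncertainty.** Any one part of the learned model may be fabricated, but not all parts at once. The plausible models do not form a product over states, so dynamic programming cannot plan against them.
3. **The role of interaction.** Running the current policy can expose a fabricated transition. The adversary can also corrupt these runs, and make good transitions look bad.

We resolve these issues for tabular MDPs. Let $C(\pi)$ be the largest ratio between the probabilities that $\pi$ and the exploratory behavior ever visit a given set.

- Total variation error between trajectory laws transfers from the exploratory behavior to $\pi$ at a cost of $C(\pi)$ and one logarithm, with no horizon factor (Theorem 4.1). An offline learner with unbounded computation therefore achieves gap $\tilde O(HC(\pi)\epsilon)$. Interaction cannot improve this rate (Theorem 3.1).
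- An on-policy algorithm, *Priced Pessimism*, achieves the same gap in polynomial time, against all comparators at once (Theorem 5.1).
- Offline, achieving it is as hard as approximating Label Cover (Theorem 6.1).

On-policy data thus leave the optimal rate unchanged, yet turn an intractable problem into a tractable one, even when those data are corrupted too.

## 2 Related Work

**RL with corrupted episodes.** Lykouris et al. (2021), Chen et al. (2021) and Wei et al. (2022) handle exploration, with corruption terms that grow with the size of the MDP. Offline guarantees under occupancy or feature coverage are given by Zhang et al. (2022), Ye et al. (2023) and Tran et al. (2026). These analyses add up per-step errors, so the tolerable fraction decays with the horizon.

**Pessimism and hybrid RL.** Our inefficient offline learner uses version-space pessimism (Uehara and Sun, 2022). Planning against product uncertainty sets is easy (Iyengar, 2005), while general uncertainty sets are NP-hard (Wiesemann et al., 2013). The latter result concerns one optimization problem, whereas ours rules out every efficient learner. The idea that on-policy data can replace expensive pessimism appears in Ross and Bagnell (2012) and Song et al. (2023), without corruption. We know of no earlier proof that this replacement is computationally necessary in tabular MDPs.

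**Trajectory-level estimation.** Foster et al. (2024) remove horizon factors from imitation learning by working with whole trajectory laws. Rohatgi et al. (2025) show that under misspecification this can be computationally hard for log-linear models. Our Lemma 4.1 is in the spirit of the Hellinger-process bounds of Kabanov et al. (1986).

**Robust statistics.** One of our subroutines fits a Markov chain to corrupted paths, using the filtering method of Diakonikolas et al. (2016). Published estimators cover product distributions (Arulandu et al., 2025) and balanced Bayesian networks without rare parent configurations (Cheng et al., 2018). Neither suffices here, so Appendix D supplies the subroutine.

**Covering problems.** Our acceptance rule adapts the randomized vertex cover algorithm of Pitt (1985) to submodular costs, as in Koufogiannakis and Young (2013). Our reduction resembles the one for red-blue set cover (Carr et al., 2000) and uses the symmetric Label Cover instances of Feige et al. (2002).

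## 3 Problem Definitions

An episodic MDP has horizon $H$, $S$ states per step, $A$ actions and a fixed initial state. States are labelled by their step, so no trajectory repeats a state. A *model* assigns to each pair $(s,a)$ a law for the reward and the next state. The true model is $P$. Rewards lie in $\{0,1\}$. Rewards in $[0,1]$ reduce to this case by randomized rounding, and unbounded adversarial rewards can be clipped.

Policies may be randomized and history-dependent unless called Markov. In a model $Q$, a policy $\pi$ has trajectory law $Q^\pi$ and value $V_Q^\pi\in[0,H]$. We write $V^\pi=V_P^\pi$ and
$$D^\pi(Q,R)=\mathrm{TV}(Q^\pi,R^\pi),\qquad\text{so that}\quad |V_Q^\pi-V_R^\pi|\le H\,D^\pi(Q,R).$$

An *explorer* is a Markov policy together with a start state. A *cover* $b$ is a known mixture of explorers $b_1,\dots,b_J$ with weights $\rho_j$. A known reset distribution is a cover. So is a mixture of Markov policies run from the initial state, which needs no resets. An *offline* learner receives episodes of $b$, labelled by their explorer. An *online* learner may also run any policy. Note that $D^b=\sum_j\rho_jD^{b_j}$.

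**Notation.** Let $\epsilon\in[0,1/4]$ be the contamination level and $\alpha\in(0,1/4]$ a target accuracy. Put $\bar\epsilon=\epsilon+\alpha$ and $\Lambda=\log(e/\bar\epsilon)$. The symbol $\lesssim$ hides an absolute constant. The symbols $\lessapprox$ and $\tilde O$ also hide a fixed power of $\Lambda$, and nothing else.

### 3.1 The Contamination Model

**Definition 3.1** (Zhang et al., 2021). The learner runs a predetermined number $K$ of episodes. The adversary knows the MDP and the algorithm and observes the whole history. After seeing each reward and next state, it may replace them arbitrarily. It may intervene in at most $\epsilon K$ episodes.

In particular, the adversary may spend its entire budget on a few iterations of the learner.

### 3.2 Hitting Coverage

For a set $B$ of state-action pairs, let $\mathrm{hit}^\pi(B)$ be the probability under $P^\pi$ of visiting $B$ at least once.

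**Definition 3.2.** The hitting coverage of $\pi$ at scale $x\ge0$ is
$$C_x(\pi)=\max_B\frac{\mathrm{hit}^\pi(B)}{\mathrm{hit}^b(B)+x},\qquad\text{with }0/0=0.$$

We have $1/2\le C_x\le C_0$ for $x\le1$. The definition reflects the adversary's costs: concealing everything that happens on $B$ from the cover costs about a $\mathrm{hit}^b(B)$ fraction of its episodes.

**Remark 3.1** (Resets). For one-hot features, Assumption 3.2 of Zhang et al. (2021) on a reset distribution $\nu$ bounds the expected number of visits of $\pi^*$ to $B$ by $HA\kappa\,\nu(B)$. Hence $C_0(\pi^*)\le HA\kappa$.

**Remark 3.2** (Mixing). Suppose that $\pi$ visits each pair with at most $\kappa$ times the probability that $b$ does. Suppose also that under $b$, visiting one pair multiplies the probability of any pair at least $\tau\ge1$ steps later by at most $\lambda$. If $b$ makes $n$ visits to $B$ on average, the second moment method gives $\mathrm{hit}^b(B)\ge n/(2\tau+\lambda n)$, while $\mathrm{hit}^\pi(B)\le\min(1,\kappa n)$. Hence $C_0(\pi)\le2\tau\kappa+\lambda$ for every $H$, even when trajectory likelihood ratios are exponentially large.

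**Theorem 3.1** (Lower bound). *Let $2\le m\le H/2$. For every online learner, even one that can reset to any state, there are an MDP with $S=3$ and $A=2$, a cover with $C_0(\pi^*)\le m$, and an adversary such that*
$$\mathbb E\big[V^{\pi^*}-V^{\hat\pi}\big]\gtrsim H\min(1,m\epsilon).$$

In these MDPs the uniform reset distribution has $\kappa\le3$. Taking $m=\lfloor H/2\rfloor$ shows that a constant relative condition number does not protect against $\epsilon$ of order $1/H$.

## 4 The Statistical Price of Corrupted Episodes

**Theorem 4.1** (Transfer). *For every model $Q$ and every policy $\pi$,*
$$D^\pi(P,Q)\lesssim\Lambda\,C_{\bar\epsilon}(\pi)\,\big(D^b(P,Q)+\bar\epsilon\big).$$

**Corollary 4.1.** *Given $\epsilon$, an offline learner with unbounded computation and $\mathrm{poly}(S,A,H,J,1/\alpha)$ episodes guarantees $\mathbb E[V^\pi-V^{\hat\pi}]\le\tilde O(HC_{\bar\epsilon}(\pi)\,\bar\epsilon)$ for every $\pi$.*

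The proof expresses total variation through hitting probabilities. Pad $S$ and $A$ to powers of two, and generate each outcome $(r,s')$ one bit at a time. A *coin* $z\in Z$ is a pair $(s,a)$ together with the bits generated so far. A model $R$ is then a vector of biases $(R_z)\in[0,1]^Z$. An episode tosses at most $L=H\log_2(2S)$ coins, all distinct.

A *toss* $e$ is a coin $z$ with its result, and $R_e\in\{R_z,1-R_z\}$ is its probability. For $y\in[0,\infty)^Z$, define two sums over the tosses of a trajectory:
$$X=\sum\min\Big(1,\frac{y_z}{R_e}\Big)^2,\qquad Y=\sum\min\Big(y_z,\frac{y_z^2}{\min(R_z,1-R_z)}\Big).$$
For a policy or cover $\pi$, let
$$\Gamma_R^\pi(y)=\mathbb E_{R^\pi}\big[\varphi(X)+1-e^{-Y}\big],\qquad \varphi(x)=\sum_{k=0}^{\lceil\log_2(1/\alpha)\rceil}2^{-k}\big(1-e^{-4^kx}\big).$$
Splitting the last sum where $4^kx\approx1$ gives $\varphi(x)\lesssim\min(1,\sqrt x)\lesssim\varphi(x)+\alpha$.

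**Lemma 4.1.** *For all models $R,Q$, with $|R-Q|$ taken coinwise,*
$$D^\pi(R,Q)\lesssim\Gamma_R^\pi(|R-Q|)+\alpha,\qquad \Gamma_R^\pi(|R-Q|)\lesssim\Lambda\big(D^\pi(R,Q)+\bar\epsilon\big).$$

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. The function $\Gamma$ averages increasing concave functions of sums of increasing one-variable terms. It is therefore monotone and *submodular*:
$$\Gamma(y\vee y')+\Gamma(y\wedge y')\le\Gamma(y)+\Gamma(y').$$
Also $\Gamma(0)=0$, $\Gamma\le3$ and $\Gamma(2y)\le4\Gamma(y)$. For Markov policies and covers, dynamic programming evaluates $\Gamma$ in polynomial time, because each exponential is a product along the trajectory.

## 5 Priced Pessimism: Optimal Robustness in Polynomial Time

The algorithm keeps an interval around each estimated bias and plans against the worst model in these intervals. The intervals start with width zero. On-policy data may ask to widen one of them, and the request has a price: the increase in $\Gamma$ under the cover. Requests are granted with probability roughly inverse to their price, so every request has the same small expected cost, whether or not the adversary forged it.

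Let $\xi=1/\lceil L/\alpha^2\rceil$ and $T=\lceil J|Z|/(\xi\alpha)\rceil$. Radii lie on the grid $\{0,\xi,2\xi,\dots,1\}$. The estimator FIT and the batch size $n$ come from Lemma 5.1 below, with $\beta=\alpha/(J+T)$.

> **RAISE$(F,y,i)$.** Let $y'$ be $y$ with coordinate $i$ increased by $\xi$. Replace $y$ by $y'$ with probability $1/\big(1+T(F(y')-F(y))\big)$.

> **Algorithm 1: Priced Pessimism**
>
> *Phase I: reconcile the explorers.*
> 1. Run $b$ for $nT$ episodes. Apply FIT to the episodes of each explorer $j$ to get a model $P_j$, which is arbitrary if there are fewer than $n$ of them.
> 2. Set $x_{j,z}=0$ for all $j,z$. Let $F_1(x)=\sum_j\rho_j\Gamma_{P_j}^{b_j}(x_j)$.
> 3. While two intervals $[P_{j,z}\pm x_{j,z}]$ and $[P_{j',z}\pm x_{j',z}]$ are disjoint, pick $i\in\{(j,z),(j',z)\}$ uniformly and call RAISE$(F_1,x,i)$.
> 4. For each $z$, let $\hat P_z\in[0,1]$ be a point common to all $J$ intervals.
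>
> *Phase II: widen on-policy.* Set $y=0$ and $F_2=\Gamma^b_{\hat P}$. For $t=1,\dots,T$:
>
> 5. Let $\mathcal U_t=\{Q:|Q-\hat P|\le y\}$. By backward induction, compute a Markov policy $\pi_t$ maximizing $\min_{Q\in\mathcal U_t}V_Q^\pi$.
> 6. Run $\pi_t$ for $n$ episodes and apply FIT to get $\tilde P_t$. Clip each bias to its interval to get $Q_t\in\mathcal U_t$. Put $d_t=|\tilde P_t-Q_t|$ and $G_t=\Gamma_{\tilde P_t}^{\pi_t}$.
> 7. In a fixed order on the coins, let $m_z=G_t(d_t\mathbf 1_{\le z})-G_t(d_t\mathbf 1_{<z})$. Select at most one coin, choosing $z$ with probability $m_z/3$, and call RAISE$(F_2,y,z)$.
>
> Return the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_T$.

**Theorem 5.1.** *Algorithm 1 uses $\mathrm{poly}(S,A,H,J,1/\alpha)$ episodes and expected time. Under $\epsilon$-contamination, for every policy $\pi$,*
$$\mathbb E\big[V^\pi-V^{\hat\pi}\big]\le\tilde O\big(H\,C_{\epsilon+\alpha}(\pi)\,(\epsilon+\alpha)\big).$$

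**Remark 5.1** (Optimality). Theorem 3.1 matches this bound up to the power of $\log(1/\epsilon)$. When $C_0(\pi^*)=O(1)$, the tolerable fraction of corrupted episodes is an absolute constant. With resets alone, Remark 3.1 gives $\tilde O(H^2A\kappa\bar\epsilon)$, and Theorem 3.1 shows that the factor $H^2$ is necessary.

**Remark 5.2** (Adaptivity). No parameter depends on $\epsilon$, on the comparator or on its coverage. Policies other than the comparator need not be covered.

The proof relies on two lemmas. The first concerns a single batch.

**Lemma 5.1** (FIT). *There are a polynomial-time algorithm and a batch size $n=\mathrm{poly}(S,A,H,1/\alpha,\log(1/\beta))$ with the following property. Draw at least $n$ independent trajectories of a known explorer or Markov policy $\pi$. Let an adversary inspect them and replace any fraction $\epsilon'$, unknown to the algorithm. With probability at least $1-\beta$, the output $\tilde P$ satisfies $D^\pi(\tilde P,P)\lessapprox\epsilon'+\bar\epsilon$.*

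The second bounds the number of legitimate requests.

**Lemma 5.2** (RAISE). *Let $F$ be monotone and submodular on at most $J|Z|$ coordinates, with $F(0)=0$. Fix a grid vector $y^*$. Starting from $y=0$, make adaptively chosen calls to RAISE on coordinates below $1$. Say that a call on $i$ is justified if $y_i<y_i^*$ when it is made. Then*
$$\mathbb E\,F(y_{\mathrm{final}})\le\frac{\mathbb E[\#\text{calls}]}T,\qquad\frac{\mathbb E[\#\text{justified calls}]}T\le F(y^*)+\alpha.$$

In Phase II we take $y^*$ to be the true error of $\hat P$, whose price is $\tilde O(\bar\epsilon)$. Justified calls are then rare. Unjustified calls arise only from errors of FIT, so they are rare too. Few calls means both that the planned values are actually earned and that the intervals stay cheap. By Theorem 4.1, cheap intervals do little harm to any covered policy.

## 6 Hardness without On-Policy Data

Call an offline learner *efficient* if it runs in randomized time $\mathrm{poly}(S,A,H,J,1/\epsilon)$ and returns a policy that can be executed in such time. Say that it *succeeds at level $c$* if it always guarantees $\mathbb E[V^\pi-V^{\hat\pi}]\le H/10$ for every $\pi$ with $\epsilon\,C_\epsilon(\pi)\le c$.

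**Theorem 6.1.** *The following hold even when $\epsilon$ is known and both the MDP and the explorers are deterministic.*

1. *Unless $\mathrm{NP}=\mathrm{RP}$, no efficient offline learner succeeds at any constant level $c>0$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{RTIME}(N^{O(\log\log N)})$, no efficient offline learner succeeds at level $c\log^{-k}(1/\epsilon)$, for any constants $c,k>0$.*

With $\alpha=\epsilon$, both Corollary 4.1 and Theorem 5.1 succeed at some level $c\log^{-k}(1/\epsilon)$. Either unbounded computation or on-policy data therefore suffices, and under the stated assumption a learner with neither must fail.

In the reduction, transitions are colored by the labels of a Label Cover instance, and each explorer follows one color. The adversary can hide a trap on a few whole colors. A safe policy must therefore collect its reward using few colors, which amounts to finding a good labelling. An online learner avoids this search by finding out which colors are actually trapped.

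## 7 Discussions

Hitting coverage determines the minimax price of corrupted episodes up to logarithms, and on-policy data make that price achievable in polynomial time. The results are theoretical, and we have not optimized the polynomials. Several questions remain.

1. The efficient algorithm is tabular. Does it extend to the linear setting of Zhang et al. (2021)?
2. The cover is given to the learner. When can a good cover be learned under attack?
3. The hard instances have $\epsilon$ inverse polynomial in their size. Is the offline problem hard for constant $\epsilon$ and $C$?
4. Which logarithmic factors are necessary?

## References

- Arulandu, Diakonikolas, Kane, Li. Agnostic product mixed state tomography via robust statistics. arXiv:2510.08472, 2025.
- Bogunovic, Losalka, Krause, Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS, 2021.
- Burkholder. Distribution function inequalities for martingales. Ann. Probab., 1973.
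- Burkholder. Sharp inequalities for martingales and stochastic integrals. Astérisque, 1988.
- Carr, Doddi, Konjevod, Marathe. On the red-blue set cover problem. SODA, 2000.
- Chen, Du, Jamieson. Improved corruption robust algorithms for episodic reinforcement learning. ICML, 2021.
- Cheng, Diakonikolas, Kane, Stewart. Robust learning of fixed-structure Bayesian networks. NeurIPS, 2018.
- Diakonikolas, Kamath, Kane, Li, Moitra, Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
- Feige, Halldórsson, Kortsarz, Srinivasan. Approximating the domatic number. SIAM J. Comput., 2002.
- Foster, Block, Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
- Iyengar. Robust dynamic programming. Math. Oper. Res., 2005.
- Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. RANDOM, 2009.
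- Kabanov, Liptser, Shiryaev. On the variation distance for probability measures defined on a filtered space. Probab. Theory Relat. Fields, 1986.
- Koufogiannakis, Young. Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. Algorithmica, 2013.
- Lykouris, Simchowitz, Slivkins, Sun. Corruption-robust exploration in episodic reinforcement learning. COLT, 2021.
- Lyons, Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque, 1988.
- Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw., 1998.
- Pitt. A simple probabilistic approximation algorithm for vertex cover. Technical report, Yale, 1985.
- Raz. A parallel repetition theorem. SIAM J. Comput., 1998.
- Rohatgi, Block, Huang, Krishnamurthy, Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.
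- Ross, Bagnell. Agnostic system identification for model-based reinforcement learning. ICML, 2012.
- Song, Zhou, Sekhari, Bagnell, Krishnamurthy, Sun. Hybrid RL: using both offline and online data can make RL efficient. ICLR, 2023.
- Tran, Nika, Radanovic, Tran-Thanh, Mandal. Sparse offline reinforcement learning with corruption robustness. arXiv:2512.24768, 2026.
- Uehara, Sun. Pessimistic model-based offline reinforcement learning under partial coverage. ICLR, 2022.
- Wei, Dann, Zimmert. A model selection approach for corruption robust reinforcement learning. ALT, 2022.
- Wiesemann, Kuhn, Rustem. Robust Markov decision processes. Math. Oper. Res., 2013.
- Ye, Yang, Gu, Zhang. Corruption-robust offline reinforcement learning with general function approximation. NeurIPS, 2023.
- Zhang, Chen, Zhu, Sun. Robust policy gradient against strong data corruption. ICML, 2021.
- Zhang, Chen, Zhu, Sun. Corruption-robust offline reinforcement learning. AISTATS, 2022.

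# Appendices

**Table of Contents**

- Appendix A proves the lower bound.
- Appendix B proves the transfer theorem.
- Appendix C analyzes Priced Pessimism and the offline learner.
- Appendix D constructs FIT.
- Appendix E proves the hardness result.

We use the following classical facts (Burkholder, 1973, 1988). Let $N$ be the final value of a martingale started at $0$, and let $\mathsf S$ be the square root of the sum of its squared increments.

- Davis's inequality: $\mathbb E|N|\lesssim\mathbb E\,\mathsf S$.
- The weak-type inequality: $\Pr(\mathsf S>x)\le3\,\mathbb E|N|/x$.
- Burkholder's inequalities: $\|N\|_p/p\le\|\mathsf S\|_p\le p\|N\|_p$ for $p\ge2$.
- The dual Doob inequality: $\|\sum_t\mathbb E[U_t\mid\mathcal G_t]\|_q\le q\|\sum_tU_t\|_q$ for $U_t\ge0$, $q\ge1$ and any monotone sequence of $\sigma$-fields $\mathcal G_t$.

## A Proof for the lower-bound result

**Proof of Theorem 3.1.** We spread a standard bandit hiding argument (e.g., Bogunovic et al., 2021) along the horizon.

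The states are *corridor*, *good* and *bad*, and the last two are absorbing. The agent starts in the corridor. At each of steps $1,\dots,m$ it may stay or exit, and afterwards it cannot exit. The reward is $1$ in the good state at steps after $m$, and $0$ otherwise. In $M_0$, an exit leads to each absorbing state with probability $1/2$. In $M_k$, an exit at step $k$ leads to the good state with probability $1/2+\lambda$, where $\lambda=\min(1/2,m\epsilon/8)$. The cover is uniform over the $m$ exit times, so $C_0(\pi^*)\le m$.

In $M_k$, the adversary changes a good exit at step $k$ into a bad one with probability $\lambda/(1/2+\lambda)$, as long as its budget lasts. Without the budget, the learner would see exactly $M_0$.

Let $k$ be uniform on $\{1,\dots,m\}$. Each episode exits at most once, so the unbudgeted attack makes at most $\lambda K/m$ interventions in expectation. It exceeds the budget with probability at most $1/8$. Hence $\hat\pi$ exits at step $k$ with overall probability at most $1/m+1/8\le5/8$, and the expected gap is at least $\frac38\lambda(H-m)$. ∎

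## B Proofs for Section 4

**Proof of Lemma 4.1.** Let $y=|R-Q|$ and $\delta=D^\pi(R,Q)$. All expectations are under $R^\pi$. Let $W_t$ be the product of $Q_e/R_e$ over the first $t$ tosses, and let $W$ be its final value. Then $\delta=\mathbb E(1-W)_+$.

*First inequality.* Put $x_e=\min(Q_e/R_e,2)-1$, so that $X=\sum x_e^2$. Given the past and the coin $z$, the mean of $x_e$ is $-j_z$, where $j_z$ is the sum of $(Q_e-2R_e)_+$ over the two results. If $j_z>0$, then $y_z>\min(R_z,1-R_z)$ and $j_z\le y_z$. Hence $\sum j_z\le Y$.

The sum $N=\sum(x_e+j_z)$ is a martingale with increments bounded by $2$, and $\mathsf S\le\sqrt X+Y$. If $X\le1/4$, then $\log(1+x)\ge x-x^2$ gives $W\ge\exp(N-Y-X)$. So in all cases
$$(1-W)_+\le\min(1,|N|)+\min(1,Y)+\min(1,4X).$$
Stop $N$ when its running square function first exceeds $1$, at which point that function is at most $3$. Davis's inequality gives $\mathbb E\min(1,|N|)\lesssim\mathbb E\min(1,\mathsf S)$. Therefore
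$$\delta\lesssim\mathbb E\min(1,\sqrt X)+\mathbb E\min(1,Y)\lesssim\Gamma_R^\pi(y)+\alpha.$$

*Second inequality.* Let $E$ be the event that $W_t$ ever leaves $[1/2,3/2]$. Comparing the probabilities under $R^\pi$ and $Q^\pi$ of first leaving below, and of first leaving above, gives $\Pr(E)\le4\delta$.

The supermartingale $W_t$ has a Doob decomposition $1+N'_t-A_t$ with $A_t$ nondecreasing. Its final values satisfy $\mathbb EA\le\delta$ and $\mathbb E|N'|\le3\delta$. Outside $E$ we have $|x_e|\le2|W_t-W_{t-1}|$, and so $\sqrt X\le2(\mathsf S(N')+A)$. The weak-type inequality gives $\Pr(\sqrt X>x)\lesssim\delta/x$ for $x\le1$. Integrating,
$$\mathbb E\min(1,\sqrt X)\lesssim\delta\log(e/\delta)\le\Lambda(\delta+\bar\epsilon).$$

Let $h_z^2$ be the sum of $(\sqrt{Q_e}-\sqrt{R_e})^2$ over the two results. Each term is at least $y_z^2/(4R_e+2y_z)$, so $Y\le6\sum h_z^2$. The conditional expected decrease of $\sqrt{W_t}$ at toss $t$ is $\sqrt{W_{t-1}}\,h_{z_t}^2/2$. Hence
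$$\mathbb E\sum_t\sqrt{W_{t-1}}\,h_{z_t}^2=2\big(1-\mathbb E\sqrt W\big)\le2\delta.$$
Outside $E$ every $W_t$ is at least $1/2$, so $\mathbb E\min(1,Y)\lesssim\delta$. ∎

**Proof of Theorem 4.1.** Write $C=C_{\bar\epsilon}(\pi)$. The quantity $\Gamma_P^\pi(y)$ is a nonnegative combination, of total weight at most $3$, of terms
$$w^\pi(c)=\mathbb E_{P^\pi}\Big[1-\exp\Big(-\sum_hc(s_h,a_h,r_h,s_{h+1})\Big)\Big],\qquad c\ge0.$$
Neither the weights nor the functions $c$ depend on $\pi$.

Let an alarm ring at each step with probability $1-e^{-c}$, so that $w^\pi(c)$ is the probability of some alarm. Put $k(s,a)=\mathbb E[1-e^{-c}\mid s,a]$ and $U=\sum_hk(s_h,a_h)$. Then
$$\tfrac12w^\pi(c)\le\mathbb E\min(1,U)\le2w^\pi(c).$$
For the left inequality, an alarm implies that $U>1$ or that an alarm rang while the running sum was at most $1$. The expected number of such alarms is at most $\mathbb E\min(1,U)$. For the right inequality, the sum of $k$ stopped at the first alarm has expectation $w^\pi(c)$, and it equals $U$ when no alarm rings.

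Now put each pair into a random set $B$ independently with probability $1-e^{-k(s,a)}$. Then $\mathbb E_B\,\mathrm{hit}^\pi(B)=\mathbb E[1-e^{-U}]$, which is within constant factors of $w^\pi(c)$. The same holds for $b$. Definition 3.2 gives $w^\pi(c)\lesssim C(w^b(c)+\bar\epsilon)$, and therefore
$$\Gamma_P^\pi(y)\lesssim C\big(\Gamma_P^b(y)+\bar\epsilon\big).$$
Take $y=|P-Q|$ and apply Lemma 4.1 to both sides. ∎

## C Proofs for Section 5

**Proof of Lemma 5.2.** Let $F'(y)=F(y)+\|y\|_1/(\xi T)$. This function is monotone and submodular, and $F\le F'\le F+\alpha$. If a call has price $\Delta=F(y')-F(y)$, its expected effect on $F'$ is
$$\frac{\Delta+1/T}{1+T\Delta}=\frac1T.$$
This proves the first claim.

For a justified call, submodularity applied to $y$ and $y'\wedge y^*$ gives
$$F'(y')-F'(y)\le F'(y'\wedge y^*)-F'(y\wedge y^*).$$
So the potential $F'(y\wedge y^*)$ grows by at least $1/T$ in expectation at each justified call. It never decreases and never exceeds $F'(y^*)$. ∎

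**Proof of Theorem 5.1.** Let $\lceil y\rceil$ denote rounding up to the grid. For the constant vector $\xi\mathbf 1$ we have $\mathbb EX\le2L\xi$ and $Y\le L\xi$, so $\Gamma(\xi\mathbf 1)\lesssim\alpha$. Since $\lceil y\rceil\le2(y\vee\xi\mathbf 1)$, Lemma 4.1 gives
$$\Gamma_R^\pi\big(\lceil|R-P|\rceil\big)\lessapprox D^\pi(R,P)+\bar\epsilon.\tag{1}$$

*Step 1: the batches.* Complete each corrupted episode hypothetically, starting from the true outcome at its first intervention and using fresh randomness. The completed trajectories of a batch are independent and clean, so Lemma 5.1 applies.

There are $2nT$ episodes in all, so the corrupted fractions of the Phase II batches average at most $2\epsilon$. By a Chernoff bound, with probability $1-\alpha$ every explorer with $\rho_j\ge\alpha/J$ receives at least $\rho_jnT/2\ge n$ episodes. The corrupted fractions $\epsilon_j$ of these explorers then satisfy $\sum_j\rho_j\epsilon_j\le4\epsilon$. The remaining explorers have total weight at most $\alpha$. With $\delta_t=D^{\pi_t}(\tilde P_t,P)$, we obtain
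$$\sum_j\rho_jD^{b_j}(P_j,P)\lessapprox\bar\epsilon,\qquad\frac1T\sum_t\delta_t\lessapprox\bar\epsilon.\tag{2}$$
These bounds hold with probability $1-O(\alpha)$, and hence in expectation.

*Step 2: Phase I.* Let $x_j^*=\lceil|P_j-P|\rceil$. By (1) and (2), $\mathbb EF_1(x^*)\lessapprox\bar\epsilon$.

Two disjoint intervals both have radius below $1$, and at least one of them misses $P_z$. So each call is justified with probability at least $1/2$. Lemma 5.2, applied conditionally on the models $P_j$, shows that the loop makes $O(T)$ calls in expectation and ends with $\mathbb EF_1(x)\lessapprox\bar\epsilon$.

Pairwise intersecting intervals have a common point, so $\hat P$ exists and $|P_j-\hat P|\le x_j$ for every $j$. Lemma 4.1, (2) and the triangle inequality give
$$\mathbb E\,D^b(\hat P,P)\lessapprox\bar\epsilon.\tag{3}$$

*Step 3: Phase II makes few calls.* Let $y^*=\lceil|\hat P-P|\rceil$. By (1), (3) and Lemma 5.2, the expected number of justified calls is $\lessapprox\bar\epsilon T$.

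In round $t$, let $Z_t=\{z:y_z\ge y_z^*\}$. For $z\in Z_t$ the interval contains $P_z$, so $d_{t,z}\le|\tilde P_{t,z}-P_z|$. By submodularity, monotonicity and Lemma 4.1,
$$\sum_{z\in Z_t}m_z\le G_t(d_t\mathbf 1_{Z_t})\le G_t\big(|\tilde P_t-P|\big)\lessapprox\delta_t+\bar\epsilon.$$
By (2), the expected number of unjustified calls is also $\lessapprox\bar\epsilon T$. A coin of radius $1$ has $d_{t,z}=0$ and is never selected. Round $t$ makes a call with probability $G_t(d_t)/3$. Using Lemma 5.2 once more,
$$\mathbb E\,\frac1T\sum_tG_t(d_t)\lessapprox\bar\epsilon,\qquad\mathbb E\,F_2(y_{\mathrm{final}})\lessapprox\bar\epsilon.\tag{4}$$

*Step 4: values.* Backward induction maximizes over actions and minimizes over each bias. It yields $\pi_t$ and a model $\underline Q_t\in\mathcal U_t$ such that
$$V^\pi_{\underline Q_t}\le V^{\pi_t}_{\underline Q_t}\le V_Q^{\pi_t}\qquad\text{for all }\pi\text{ and all }Q\in\mathcal U_t.$$
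Taking $Q=Q_t$ gives
$$V^\pi-V^{\pi_t}\le H\,D^\pi(P,\underline Q_t)+H\,D^{\pi_t}(Q_t,P).$$
By Lemma 4.1 and the triangle inequality,
$$D^{\pi_t}(Q_t,P)\lesssim G_t(d_t)+\alpha+\delta_t,\qquad D^b(P,\underline Q_t)\lesssim D^b(P,\hat P)+F_2(y_{\mathrm{final}})+\alpha.$$
Apply Theorem 4.1 to $D^\pi(P,\underline Q_t)$, average over $t$, and use (2)–(4). ∎

**Proof of Corollary 4.1.** Run step 1 of Algorithm 1. Let $\mathcal V$ be the set of models $Q$ that satisfy the first bound of (2) in place of $P$. Return a policy maximizing $\min_{Q\in\mathcal V}V_Q^\pi$.

With probability $1-O(\alpha)$ we have $P\in\mathcal V$. In that case every $Q\in\mathcal V$ has $D^b(P,Q)\lessapprox\bar\epsilon$, and Theorem 4.1 gives
$$V^{\hat\pi}\ge\min_{Q\in\mathcal V}V_Q^\pi\ge V^\pi-\tilde O\big(HC_{\bar\epsilon}(\pi)\,\bar\epsilon\big).\qquad∎$$

## D The estimator FIT

Encode the actions by coins as well. A trajectory is then a path from the source of a layered graph with $m$ edges, and its law is a Markov chain.

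Notation in this appendix is local. The true chain is $P$, paths have $L\le m$ edges, and there are $n$ samples. Until D.4, $\epsilon\ge\alpha$ is a known upper bound on the corrupted fraction and is below a small absolute constant.

### D.1 Two facts about chains

An edge $e$ runs from $e^-$ to $e^+$. For a finite measure $\mu$ on paths, let $\mu(e)$ and $\mu(s)$ be the masses through an edge and a node. Let $\hat\mu$ be the chain with transition probabilities $\mu(e)/\mu(e^-)$. Its edge masses are $\mu(e)/|\mu|$. We use the same notation for flows.

For a function $a$ of the path, let $a_e$ and $a_s$ be its conditional means under $\mu$. Define
$$\nabla a(e)=a_e-a_{e^-},\qquad K_\mu(a)=\sum_e\mu(e)\nabla a(e)^2,\qquad M_v(\tau)=\sum_{e\in\tau}v(e).$$
An edge function $v$ is *$\mu$-centered* if $\sum_{e^-=s}\mu(e)v(e)=0$ at every node $s$. In that case
$$\int aM_v\,d\mu=\sum_e\mu(e)\nabla a(e)v(e).\tag{5}$$
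If $\mu$ is a chain, then $M_v$ is a martingale sum for centered $v$. So $\Pi_\mu a=\mathbb Ea+M_{\nabla a}$ is the orthogonal projection onto the span of the constants and these sums, and $K_\mu(a)\le\operatorname{Var}a$.

**Lemma D.1.** *For a chain and $p\ge2$, $\|\Pi a\|_p\lesssim p^3\|a\|_p$.*

*Proof.* Let $d_t$ be the increments of the martingale $\mathbb E[a\mid e_1,\dots,e_t]$. The Markov property gives $\nabla a(e_t)=\mathbb E[d_t\mid e_t,\dots,e_L]$. By Jensen's inequality and the dual Doob inequality, $\|\sum_t\nabla a(e_t)^2\|_{p/2}\le\frac p2\|\sum_td_t^2\|_{p/2}$. Apply Burkholder's inequalities to both sides. ∎

Let $R$ be a chain and $f$ a unit flow supported on its edges. Put $g=f/R$ on edges and nodes, $v(e)=g_e-g_{e^-}$ and $\ell_f=1+M_v$. If $f$ is the flow of $uR$, then $\ell_f=\Pi_Ru$. Write $\mathsf h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$.

**Lemma D.2.** *Let $K=\mathbb E_R(\ell_f-1)^2=\sum_eR(e)v(e)^2$. Then $\|\hat f-\ell_fR\|_1\lesssim K$ and $\mathsf h^2(\hat f,R)\lesssim K$.*

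*Proof.* Work under $R$, and let the path visit nodes $s_0,\dots,s_L$. We use a forward-backward decomposition as in Lyons and Zheng (1988).

The variables $v'(e_t)=g_{e_t}-g_{s_t}$ are reverse martingale increments. By telescoping, their total variance is $K-(\mathbb Eg_{s_L}^2-1)\le K$. Since $g_{s_t}-1=\sum_{i\le t}(v-v')(e_i)$, Doob's inequality shows that $g^*=\max_t|g_{s_t}-1|$ satisfies $\mathbb Eg^{*2}\lesssim K$.

The likelihood ratio $W_t$ of $\hat f$ to $R$ is a martingale with increments $c_tv(e_t)$, where $c_t=W_{t-1}/g_{s_{t-1}}$. Let $\sigma$ be the first time that $g_{s_t}$ or $W_t$ leaves $[1/2,3/2]$, or $L$ if there is none. For $t\le\sigma$ we have $c_t\le3$. Hence $W^*=\max_{t\le\sigma}|W_t-1|$ satisfies $\mathbb EW^{*2}\lesssim K$, and $\Pr(\sigma<L)\lesssim K$.

Also $|c_t-1|\le2(W^*+g^*)$ for $t\le\sigma$. Davis's inequality and Cauchy–Schwarz give
$$\mathbb E\Big|\sum_{t\le\sigma}(c_t-1)v(e_t)\Big|\lesssim K.$$
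For the remaining steps,
$$\mathbb E|W_L-W_\sigma|\le2\,\mathbb E[W_\sigma;\sigma<L]\lesssim K,\qquad\mathbb E\Big|\sum_{t>\sigma}v(e_t)\Big|\le\sqrt{K\Pr(\sigma<L)}\lesssim K.$$
This proves the first claim. The second follows from
$$(\sqrt{W_L}-1)^2\le\min\big(|W_L-1|,(W_L-1)^2\big)\le4M_v^2+2|W_L-\ell_f|.\qquad∎$$

### D.2 Filtering to Hellinger accuracy

Let $P_n$ be the clean empirical measure. Let $\eta=(\alpha/m)^c$ for a large constant $c$. Events of the form $\{M_v\ge x\}$, for arbitrary $v$, have VC dimension at most $m+1$. For polynomial $n$, with high probability, $P_n$ therefore matches $P$ within $\eta$ on all of them. We call such a sample *representative*, and assume that the clean sample is.

Intersecting one of these events with the event of using given edges yields an event of the same form. Moreover, the empirical and true means of any function of $M_v$ differ by at most $\eta$ times the total variation of that function on the range of $M_v$.

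**Lemma D.3.** *Let $\nu\le P_n$ have mass at least $1-\epsilon'$, where $\epsilon\le\epsilon'\le1/2$. Then $\mathsf h^2(\hat\nu,P)\lesssim\epsilon'$. If also $|a|\le1$ and $\int a^2d\nu\le\epsilon'$, then $K_\nu(a)\lesssim\epsilon'$.*

*Proof.* Let $\omega=uP_n$ with $0\le u\le2$. Let $p_s$ and $q_s$ be the transition laws of $\hat\omega$ and $P$ at $s$. We claim that
$$\sum_s\omega(s)\,\mathsf h^2(p_s,q_s)\le4\int(u-1)^2dP_n+16L\eta.\tag{6}$$

On the edges leaving a node with $\omega(s)>0$, put $\zeta=(p_s-q_s)/(p_s+q_s)$ and $\psi=\zeta/2-\log\mathbb E_{q_s}e^{\zeta/2}$. Put $\psi=0$ elsewhere. Then $|\psi|\le1$ and $\mathbb E_Pe^{M_\psi}=1$. The bound $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E_{p_s}\psi\ge\frac14\sum\frac{(p_s-q_s)^2}{p_s+q_s}\ge\frac14\mathsf h^2(p_s,q_s).$$
The function $\chi(x)=\max_{0\le u\le2}[ux-(u-1)^2]$ is $2$-Lipschitz and at most $e^x-1$. So $\int\chi(M_\psi)\,dP_n\le4L\eta$. Integrating $uM_\psi\le(u-1)^2+\chi(M_\psi)$ proves (6).

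For chains, $\mathsf h^2(\hat\omega,P)\lesssim\sum_s\hat\omega(s)\,\mathsf h^2(p_s,q_s)$, by the subadditivity of squared Hellinger distance (Jayram, 2009). Taking $\omega=\nu$ gives the first statement.

For the second, apply (6) to both $\nu$ and $(1+a/2)\nu$. Their transition probabilities have ratio $1+\nabla a(e)/(2+a_{e^-})\in[1/3,3]$. So their squared Hellinger distance at $s$ is at least a constant times $\mathbb E_\nu[(\nabla a)^2\mid s]$. The triangle inequality finishes the proof. ∎

**The filter.** Let $\mu$ be a measure on the observed samples, initially $1/n$ on each.

1. Find $a$ with $|a_i|\le1$ and $\int a^2d\mu\le\epsilon$ for which $K=K_\mu(a)$ is at least half the maximum.
2. If $K\le c_0\epsilon$, for a large constant $c_0$, return $R=\hat\mu$.
3. Otherwise put $v=\nabla a$ and $q(s)=\mathbb E_\mu[v^2\mid s]$. Give sample $i$, with path $\tau_i$, the score
$$\omega_i=\sum_{s\in\tau_i}q(s)+\Big(|N_i|-\frac K{4\epsilon}\Big)_+,\qquad N_i=\sum_{e\in\tau_i}(a_i-a_{e^-})v(e).$$
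4. Multiply $\mu_i$ by $1-\omega_i/\max_{j:\mu_j>0}\omega_j$, and repeat.

Step 1 maximizes a positive semidefinite form under constraints on the squares $a_i^2$. Solve the semidefinite relaxation with vectors $u_i$, and set $a_i=\|u_i\|\operatorname{sign}\langle\gamma,u_i\rangle$ for a Gaussian vector $\gamma$. This is feasible and achieves a $2/\pi$ fraction of the optimum in expectation (Nesterov, 1998), so repetition succeeds with high probability. Each pass of the filter zeroes a weight, so there are at most $n$ passes.

**Lemma D.4.** *The filter returns a chain with $\mathsf h^2(R,P)\lesssim\epsilon$.*

*Proof.* Split $\mu=\nu+\mu_B$ into its uncorrupted and corrupted parts. We show that, as long as $|\nu|\ge1-751\epsilon$,
$$\int\omega\,d\nu\le5K,\qquad\int\omega\,d\mu_B\ge K/150.\tag{7}$$
Each pass then removes at most $750$ times as much clean mass as corrupted mass, which preserves the condition on $|\nu|$.

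Let $k(s)$ be the contribution to $K_\mu(\mathbf 1_B)$ of the edges leaving $s$. Since $\mathbf 1_B$ is feasible in step 1, $\sum_sk(s)\le2K$. Also $\sum_s\mu(s)q(s)=\int N\,d\mu=K$.

Let $\Delta(s)=\mathbb E_\nu[v\mid s]$. Since $v$ is $\mu$-centered,
$$\nu(s)|\Delta(s)|=\Big|\sum_{e^-=s}\mu(e)\,\nabla\mathbf 1_B(e)\,v(e)\Big|\le\sqrt{k(s)\mu(s)q(s)}.\tag{8}$$
Split $v(e)=\bar v(e)+\Delta(e^-)$, and split $N=N^\circ+N^\Delta$ accordingly. By (8) and Cauchy–Schwarz, $\int|N^\Delta|\,d\nu\le3K$.

We have $N^\circ=aM_{\bar v}-M_{\bar v'}$, where $\bar v'(e)=a_{e^-}\bar v(e)$. Both $\bar v$ and $\bar v'$ are $\nu$-centered, and their squares have $\nu$-weighted sums at most $K$. For large $c_0$, (5) and Lemma D.3 give
$$\Big|\int N^\circ d\nu\Big|\le\frac K{100},\qquad\Big|\int\theta N^\circ d\nu\Big|\le\frac K{100}\quad\text{whenever }|\theta|\le1\text{ and }\int\theta^2d\nu\le\epsilon.$$

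Let $E=\{|N^\circ|>K/(4\epsilon)\}$. If $\nu(E)\ge\epsilon$, then $\theta=\operatorname{sign}(N^\circ)\mathbf 1_E\,\epsilon/\nu(E)$ would contradict the last display. So $\theta=\operatorname{sign}(N^\circ)\mathbf 1_E$ is allowed, and $\int_E|N^\circ|\,d\nu\le K/100$. This proves the first half of (7).

If $\int N\,d\mu_B\ge K/2$, then $\int\omega\,d\mu_B\ge K/4$. Otherwise $\int N^\Delta d\nu\ge0.49K$. Write this integral as $\sum_s\Delta(s)I(s)$, where
$$I(s)=\int_{\tau\ni s}(a-a_s)\,d\nu=-\int_{\tau\ni s}(a-a_s)\,d\mu_B.$$
Then $|I(s)|\le2\min(\nu(s),\mu_B(s))\le4\nu(s)\mu_B(s)/\mu(s)$. By (8) and Cauchy–Schwarz,
$$0.49K\le4\sqrt{2K\sum_s\mu_B(s)q(s)}.$$
This proves the second half of (7).

At termination, $K_\mu(1-\mathbf 1_B)\le2c_0\epsilon$. Lemma D.2, applied to the normalized flow of $\nu$, gives $\mathsf h^2(\hat\nu,R)\lesssim\epsilon$. Lemma D.3 gives $\mathsf h^2(\hat\nu,P)\lesssim\epsilon$. ∎

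### D.3 Refining to total variation accuracy

Let $\Theta=c\log^3(1/\epsilon)$ for a large constant $c$. Draw $n$ fresh paths from $R$, which form a representative sample with high probability. Write $\mathbb E_{\rm obs}$ and $\mathbb E_{\rm syn}$ for averages over the observed and the fresh paths. Let $\phi\in\{0,1\}^m$ be the edge indicator vector of a path.

Find $w\in[0,2]^n$, $u\in[0,5]^n$ and a unit flow $0\le f\le5R$ such that
$$\mathbb E_{\rm obs}|w-1|\le\Theta\epsilon,\qquad\mathbb E_{\rm syn}|u-\ell_f|\le\Theta\epsilon,\qquad\mathbb E_R(\ell_f-1)^2\le\Theta\epsilon,$$
$$\mathbb E_{\rm obs}[w\,\phi\phi^\top]\preceq\mathbb E_{\rm syn}[u\,\phi\phi^\top]+4m\eta I.$$
This is a convex program, and inverse-polynomial precision suffices below. Return $\hat f$.

**Lemma D.5.** *With high probability the program is feasible, and every solution has $\|\hat f-P\|_1\le\Theta^{O(1)}\epsilon$.*

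*Proof. Feasibility.* Let $E=\{\tau:P(\tau)\le4R(\tau)\}$. On the support of $P$, this event has the form $\{M_v\ge x\}$. By Lemma D.4, $P(E^c)\le4\mathsf h^2(R,P)\lesssim\epsilon$.

Let $w^*=\mathbf 1_E/P(E)$ and $u^*=w^*P/R\le5$. Let $f^*$ be the flow of $w^*P=u^*R$, and put $\ell^*=\ell_{f^*}=\Pi_Ru^*$. Since $u^*$ is bounded and $\mathsf h^2(u^*R,R)\lesssim\epsilon$, we have $\mathbb E_R(\ell^*-1)^2\le\mathbb E_R(u^*-1)^2\lesssim\epsilon$.

Apply Lemma D.2 to $f^*$ under both $R$ and $P$. This gives $\|\ell^*R-(\Pi_Pw^*)P\|_1\lesssim\epsilon$. With $p=\log(1/\epsilon)$, duality and Lemma D.1 give
$$\|\Pi_P(w^*-1)\|_{L_1(P)}\lesssim p^3\|w^*-1\|_{L_{p/(p-1)}(P)}\lesssim p^3\epsilon.$$
Hence
$$\|\ell^*R-P\|_1\lesssim p^3\epsilon,\qquad\mathbb E_R|u^*-\ell^*|\lesssim p^3\epsilon.\tag{9}$$

Take $f=f^*$ and $u=u^*$. Take $w=w^*$ on uncorrupted samples and $w=0$ on the rest. The three scalar constraints hold by representativeness, (9) and Hoeffding's inequality. In the matrix constraint, the left side is dominated by $\int w^*\phi\phi^\top dP_n$. This matrix and $\mathbb E_{\rm syn}[u^*\phi\phi^\top]$ both match $\mathbb E_P[w^*\phi\phi^\top]$ entrywise within $2\eta$.

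*Accuracy.* Fix a solution, and let $\ell=\ell_f$ and $\delta=\mathbb E_R|\ell-\ell^*|$. Let $g=\Pi_R\operatorname{sign}(\ell-\ell^*)$, so that $\mathbb E_R[(\ell-\ell^*)g]=\delta$. The function $g$ is linear in $\phi$ with bounded coefficients, which we set to zero on edges unused by $R$. By Lemma D.1, $\|g\|_8\le\Theta$ and $R(|g|>\Theta)\le\epsilon^{10}$.

Let $F=(\Theta^2-g)^2$ and $\bar F=\min(F,4\Theta^4)$. Then $F-\bar F$ and $g^2\mathbf 1_{|g|>\Theta}$ have $L_2(R)$ norms at most $\Theta^{O(1)}\epsilon$. Each of the following steps holds up to an additive $\Theta^{O(1)}\epsilon$:
$$\begin{aligned}
\mathbb E_R[\ell^*F]&\le\mathbb E_P\bar F&&\text{(Cauchy–Schwarz and (9))}\\
&\le\mathbb E_{\rm obs}[w\bar F]\le\mathbb E_{\rm obs}[wF]&&\text{(representativeness, first constraint)}\\
&\le\mathbb E_{\rm syn}[uF]&&\text{(matrix constraint)}\\
&\le\mathbb E_{\rm syn}[u\bar F]\le\mathbb E_{\rm syn}[\ell\bar F]&&\text{(representativeness, second constraint)}\\
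&\le\mathbb E_R[\ell\bar F]\le\mathbb E_R[\ell F]&&\text{(representativeness, Cauchy–Schwarz).}
\end{aligned}$$
The matrix constraint applies because constants are linear in $\phi$, so $F$ is the square of a linear form.

On the other hand, $\ell$ and $\ell^*$ have the same mean, so
$$\mathbb E_R[(\ell^*-\ell)F]=2\Theta^2\delta-\mathbb E_R[(\ell-\ell^*)g^2]\ge\Theta^2\delta-\Theta^{O(1)}\epsilon.$$
Thus $\delta\le\Theta^{O(1)}\epsilon$. Lemma D.2, the third constraint and (9) finish the proof. ∎

### D.4 Proof of Lemma 5.1

We handle the unknown fraction $\epsilon'$ by Lepski's method. Run D.2 and D.3 at each level $\epsilon_k=2^k\alpha$ below the small constant, using an arbitrary chain if a run fails. This gives chains $R_k$ and nondecreasing bounds $\gamma_k=\epsilon_k\log^{O(1)}(1/\epsilon_k)$ such that $\mathrm{TV}(R_k,P)\le\gamma_k$ whenever $\epsilon_k\ge\epsilon'$.

Estimate all pairwise distances within $\alpha$ by sampling, using $\mathrm{TV}(R,R')=\mathbb E_R(1-R'/R)_+$. Select the least $k$ whose estimated distance to every $R_{k'}$ with $k'>k$ is at most $\gamma_k+\gamma_{k'}+\alpha$. The least valid level $k_0$ passes this test, so the selected chain has error at most $3\gamma_{k_0}+2\alpha$. If no level is valid, then $\epsilon'+\alpha$ is bounded below and the lemma is trivial.

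Finally, reset the action coins of the selected chain to their known biases. This only decreases the coinwise error. By Lemma 4.1, applied to the enlarged set of coins with the true chain as reference, and by monotonicity of $\Gamma$, the error remains $\lessapprox\epsilon'+\bar\epsilon$. ∎

## E Proof of Theorem 6.1

A Label Cover instance consists of a biregular bipartite graph $(U,V,E)$, label sets $\Sigma_U$ and $\Sigma_V$, and maps $f_e:\Sigma_U\to\Sigma_V$. A labelling satisfies $e=(u,v)$ if $f_e$ maps the label of $u$ to the label of $v$. There is a constant $\gamma>0$ such that, for every $r$, a SAT formula of size $N$ reduces in time $N^{O(r)}$ to an instance with the following properties.

- **Satisfiable formula.** There is a distribution over labellings that satisfy every edge, under which each vertex has a uniform label.
- **Unsatisfiable formula.** No labelling satisfies more than a $2^{-\gamma r}$ fraction of the edges.

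To obtain it, start from the NP-hard gap version of 3-coloring on 5-regular graphs (Feige et al., 2002), form the edge-versus-endpoint game, and repeat it $r$ times in parallel (Raz, 1998). Permuting the three colors independently in each coordinate gives the uniformity.

**The MDP.** A *color* is a vertex together with one of its labels. The MDP $M_0$ has $H=2|E|$, with one two-step stage for each edge $e=(u,v)$.

- At the first step, the agent moves from a hub to any state $j\in\Sigma_V$. It uses either a *paid* action of color $(v,j)$ or a free action.
- At the second step, it moves to the next hub. It uses either a paid action of a color $(u,i)$ with $f_e(i)=j$ or a free action.

Paid actions earn $1$. Free actions earn $0$ and have no color.

The explorer of a color takes every paid action of that color and only free actions otherwise. The free actions at the first step make this possible. The cover picks one of the $n=|U|+|V|$ vertices uniformly, and then a uniform label.

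**The reduction.** Fix $\theta\le1/20000$. Put $\epsilon=200\theta/n$ and $q=3/\theta$. Choose $r=O(\log(1/\theta))$ so that $400q^22^{-\gamma r}<0.1$.

Run the learner on clean episodes of $M_0$, and sample one trajectory of its output in $M_0$. Take the longest prefix that uses at most $q|U|$ colors on $U$ and at most $q|V|$ colors on $V$. Accept if this prefix earns at least $0.6H$.

**Unsatisfiable formulas are never accepted.** At most a $1/20$ fraction of each side has more than $20q$ labels in the prefix. By biregularity, these vertices touch at most $0.1|E|$ edges. Give every other vertex a uniform label from its list. Each remaining edge whose stage was paid twice is then satisfied with probability at least $(20q)^{-2}$. So fewer than $0.2|E|$ stages are paid twice, and the prefix earns less than $1.2|E|=0.6H$.

**Satisfiable formulas are accepted with probability above $1/2$.** Let $\pi$ draw a satisfying labelling from the symmetric distribution and follow it. In $M_0$, it uses only paid actions, and it uses color $c$ with probability $n\rho_c$. For every set $B$,
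$$\mathrm{hit}^\pi(B)\le\sum_{c\text{ meets }B}n\rho_c\le n\,\mathrm{hit}^b(B).\tag{10}$$

Declare each color on $U$ a trap with probability $\theta/|U|$, and each color on $V$ a trap with probability $\theta/|V|$, independently. Let $D$ be the set of state-action pairs with a trapped color. In the MDP $M_D$, these pairs earn $0$ and lead to an absorbing state with no reward.

We have $\mathbb E\,\mathrm{hit}^b(D)=2\theta/n=\epsilon/100$, so $\mathrm{hit}^b(D)\le\epsilon$ with probability at least $0.99$. Hitting probabilities of $B\cup D$ are the same in $M_0$ and $M_D$. For such $D$, (10) therefore gives, in $M_D$,
$$\mathrm{hit}^\pi(B)\le n\,\mathrm{hit}^b(B\cup D)\le n\big(\mathrm{hit}^b(B)+\epsilon\big).$$
Thus $\epsilon\,C_\epsilon(\pi)\le200\theta$ and $V^\pi\ge(1-200\theta)H\ge0.99H$.

In $M_D$, let the adversary restore the outcomes of $M_0$ for as long as its budget lasts. A learner that succeeds at level $200\theta$ then earns at least $0.99\cdot0.89H\ge0.88H$, on average over $D$. By Markov's inequality, the budget is insufficient with probability at most $0.01$. Hence the policy learned from clean episodes of $M_0$, which is independent of $D$, earns at least $0.87H$ in $M_D$ on average.

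The trajectories of this policy in $M_0$ and $M_D$ can be coupled to agree until the first trap. Given the trajectory in $M_0$, the probability of getting past the prefix defined above without meeting a trap is at most $e^{-q\theta}<0.05$. So the prefix earns at least $0.82H$ in expectation, and it earns at least $0.6H$ with probability at least $0.55$.

**Parameters.** For part 1, take a constant $\theta$ with $200\theta\le c$. Then $r$ is constant and the reduction runs in polynomial time.

For part 2, take $\theta=(\log N)^{-2k-1}$. Then $r=O(\log\log N)$, and $\log(1/\epsilon)\le\log^2N$ for large $N$. Hence $200\theta\le c\log^{-k}(1/\epsilon)$ for large $N$, and the reduction runs in time $N^{O(\log\log N)}$. ∎
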